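# Norm Before Rank: The Initialisation Threshold for Learning a Neuron from Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on a one-hidden layer ReLU network is known to recover a teacher neuron from $n$ inputs correlated with it, provided the initialisation scale is exponentially small in $n$. We prove that this requirement cannot be removed, and we determine the base of the exponential. For unit inputs within angle $\varphi<\pi/4$ of the teacher, the worst-case threshold is $\tan(\pi/4-\varphi)^{n+o(n)}$. Below it, training ends near a rank-one interpolator. Above it, for all scales up to an inverse polynomial, there are three-dimensional datasets on which every sufficiently wide Gaussian-initialised network reaches zero loss and misses the teacher by a constant. The interpolator found there has asymptotically minimal Euclidean norm. Thus a single dataset exhibits first a bias to small norm and then a bias to small rank.

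## 1 Introduction

Results on implicit bias in regression usually concern the limit in which the initialisation scale $\lambda$ tends to zero. Their relevance to training depends on how small $\lambda$ must be before that limit describes what happens.

**Rank versus norm.** Boursier, Pillaud-Vivien and Flammarion (2022) showed that, on orthogonal inputs, wide shallow ReLU networks are biased to interpolators of minimum Euclidean norm. Chistikov, Englert and Lazić (2023) considered inputs labelled by one teacher neuron and lying within angle $\pi/4$ of it. They proved that, as $\lambda\to0$, the trained network tends to a rank-one copy of the teacher. They also found datasets on which another interpolator has smaller norm. In the limit, therefore, rank takes precedence over norm.

**The initialisation scale.** Their theorem requires $\lambda\le(m\,n^{9n\Delta^2/\delta^3})^{-12}$ at best. Here $m$ is the width, $\Delta\ge1$, and $\delta$ is at most the square root of the least eigenvalue $\eta$ of the inputs' second-moment matrix. They list refining this bound as a direction for future work. Scales exponentially small in $n$ are also assumed by Boursier et al. (2022) and by Min, Mallada and Vidal (2024).

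One might expect the exponential to be an artefact. It arises from waiting for the slowest neuron to align, although the slow neurons are negligibly small when the others start to fit the data. We show that they can nevertheless decide which function is learnt.

**Our contributions.** We consider unit inputs within a fixed angle $\varphi<\pi/4$ of the teacher, and write
$$\kappa:=\operatorname{artanh}(\sin2\varphi),\qquad\text{so that}\qquad e^{-\kappa}=\tan(\pi/4-\varphi).$$

- We prove that an **exponentially small scale is necessary**. For every $\kappa'<\kappa$ we construct datasets in $\mathbb R^3$, with $1/\eta$ polynomial in $n$, on which training ends at constant distance from the teacher whenever $e^{-\kappa'n}\le\lambda\le n^{-K}$. Here $K$ is a constant, and the probability over Gaussian initialisation is exponentially close to one in the width.
- In that range, gradient flow converges to an interpolator of **asymptotically minimal norm**. Its squared norm can be arbitrarily close to $\sqrt2$, against $2$ for the teacher. This matches the lower bound $\sqrt2$ that Chistikov et al. noted for all interpolators.
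- We prove a **matching sufficient condition**. The scale $e^{-\kappa n-O(\sqrt n)}$ is small enough for every dataset, up to a factor polynomial in $m$ and $\ln(1/\eta)$. This removes the factor $\ln n$ and the conditioning from the earlier exponent, and needs no genericity of the data.
- We determine the **effect of the dimension** $d$. Under Gaussian initialisation and polynomial width, the worst-case threshold for $\ln(1/\lambda)$ is $n/\sqrt d$ up to logarithmic factors.

The appendix contains further related work and all proofs.

## 2 Preliminaries

**Notation.** We write $\bar v:=v/\|v\|$ and $\sigma(u):=\max\{u,0\}$. Primes on time-dependent quantities denote derivatives, and statements about them hold for almost all times. The positive constants $c,C$ may change between occurrences. They depend only on $\varphi$ and, for the hard datasets of Section 3, on their shape.

**Data and network.** The teacher $v^*$ and the inputs $x_1,\dots,x_n$ are unit vectors in $\mathbb R^d$, where $d\ge2$. The inputs span $\mathbb R^d$ and satisfy $\angle(v^*,x_i)\le\varphi$. Hence the labels $y_i:=v^*\cdot x_i$ are at least $\cos\varphi$, and $x_i\cdot x_k\ge\cos2\varphi>0$. Let
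$$H:=\tfrac1n\textstyle\sum_i x_ix_i^\top,\qquad\gamma:=Hv^*,\qquad\Gamma:=\|\gamma\|\in[\tfrac12,1],$$
and let $\eta$ be the least eigenvalue of $H$. For parameters $\theta=(a_j,w_j)_{j=1}^m$, the output, residuals and loss are
$$h_\theta(x):=\textstyle\sum_j a_j\sigma(w_j\cdot x),\qquad r_i:=y_i-h_\theta(x_i),\qquad L:=\frac1{2n}\sum_i r_i^2 .$$
For $v\ne0$, let $\Theta_v$ be the set of networks with $a_j\ge0$, $w_j=a_j\bar v$ and $\sum_ja_j^2=\|v\|$. They compute $x\mapsto\sigma(v\cdot x)$ and have squared norm $2\|v\|$. The limit found by Chistikov et al. lies in $\Theta_{v^*}$.

**Gradient flow.** We initialise $w_j=\lambda z_j$ and $a_j=s_j\|w_j\|$, where $z_j\neq0$ and $s_j=\pm1$. A gradient flow is any locally absolutely continuous solution of $\theta'\in-\partial L(\theta)$, where $\partial$ is the Clarke subdifferential.

Neuron $j$ is *positive* or *negative* according to $s_j$, and is *active* on $x_i$ if $w_j\cdot x_i>0$. It is *full* if it is active on all inputs, *dead* if on none, and *partial* otherwise. The *mass* of a set of neurons is the sum of their $\|w_j\|^2$, and $M$ is the total mass.

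**Basic observations.** Let $g:=\frac1n\sum_ir_ix_i$, and let $\mathcal K$ be the convex cone of vectors within angle $\varphi$ of $v^*$.

**Proposition 1.** *Every gradient flow satisfies the following.*

1. *$a_j'=w_j\cdot g_j$ and $w_j'=a_jg_j$, where $g_j=\frac1n\sum_i\sigma_{ij}r_ix_i$ for some $\sigma_{ij}\in\partial\sigma(w_j\cdot x_i)$. Moreover $a_j=s_j\|w_j\|\ne0$ and $L'=-\|\theta'\|^2$.*
2. *A set of neurons contributes at most its mass to each $|h_\theta(x_i)|$. Also $\|g-\gamma\|\le M$, and both $\|g\|$ and $\|g_j\|$ are at most $\min\{\Gamma+M,\sqrt{2L}\}$.*
3. *While all residuals are positive, $g_j\in\mathcal K$, and all $s_j\,w_j\cdot x_i$ and $s_j\|w_j\|$ are non-decreasing.*

In particular,
$$(\ln\|w_j\|)'=s_j\,\bar w_j\cdot g_j,\qquad\bar w_j'=s_j\big(g_j-(\bar w_j\cdot g_j)\bar w_j\big).\tag{1}$$

## 3 Assumptions

Our sufficient condition holds for every dataset, under the following assumption with a parameter $B\ge1$. Let $J_+$ be the set of positive neurons that are not initially dead.

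**Assumption 1.**

1. $\sum_j\|z_j\|^2\le B$, $\ \sum_{j\in J_+}\|z_j\|^2\ge1/B$, and $\angle(z_j,\gamma)\ge1/B$ for every negative neuron $j$.
2. A neuron that is dead at some time is constant afterwards.

The second part is a convention of the kind used by Chistikov et al. and Min et al. Our lower bound does not need it.

**Hard datasets.** A *shape* is a triple of acute angles $\chi,\alpha,\omega>0$ with $\alpha<\omega$ and $\cos\chi\cos\omega>\cos\varphi$. Every $\chi\in(0,\varphi)$ occurs in some shape. Let $3\le d\le n$ with $d-1$ dividing $n-1$. Whenever we discuss hard datasets, $n$ exceeds a sufficiently large constant. Put
$$p(\vartheta):=e_1\cos\vartheta+e_2\sin\vartheta,\quad v^*:=e_1\cos\chi+e_3\sin\chi,\quad\hat v:=e_1\cos\chi,\quad\varepsilon:=n^{-40}.$$

Split $\{2,\dots,d\}$ into groups $I_1,I_2$ whose sizes differ by at most one. Choose $f_2,\dots,f_d\in\operatorname{span}\{e_4,\dots,e_d\}$ that are orthogonal across groups and satisfy $f_i\cdot f_k=\mathbf 1_{i=k}-1/|I_\ell|$ within $I_\ell$. This is possible because the prescribed Gram matrix is positive semidefinite of rank $d-3$. With $p_1:=p(-\alpha)$ and $p_2:=p(-\omega)$, define
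$$\hat x_1:=p(\omega),\qquad\hat x_i:=\overline{p_\ell+f_i/n}\quad(i\in I_\ell).$$

A *hard dataset* consists of unit vectors $x_1,\dots,x_d$ such that
$$\|x_1-\hat x_1-\varepsilon e_3\|<\varepsilon^2,\qquad\|x_i-\hat x_i\|<\varepsilon^2\quad(i\ge2).$$
The input $x_1$ occurs $n_1=1$ time, and every other $x_i$ occurs $n_i=(n-1)/(d-1)$ times. For hard datasets, $i$ ranges over these $d$ distinct inputs.

Thus there are two heavy clusters and one outlier, all within angle $\varphi$ of $v^*$. The teacher's third coordinate shows essentially only in the outlier's label. When $d=n$, no input is repeated and the hard datasets form a non-empty open set of tuples of unit vectors. Excluding a null set therefore does not avoid them.

Let $\hat H:=\sum_i\frac{n_i}n\hat x_i\hat x_i^\top$, and let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{e_1,e_2\}$.

**Proposition 2.** *Every hard dataset satisfies the following.*

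1. *There is $\xi\in\mathbb R^d$ with $\xi_1=1$, $\|\xi\|_1\le C$ and $\|\sum_i\xi_ix_i-\varepsilon e_3\|\le C\varepsilon^2$.*
2. *For all $\rho\in\mathbb R^d$, the norm $\|\sum_i\rho_ix_i\|$ is at least $c\|\rho-\rho_1\xi\|/n$ and at least $c\varepsilon\|\rho\|$. Hence $\eta\ge n^{-82}$.*
3. *$\|H-\hat H\|\le C\varepsilon$, $\ \hat Hv^*=\hat H\hat v$, $\ \hat H\Pi=\Pi\hat H$, and $\|\hat Hu\|\ge c\|\Pi u\|$ for all $u$.*
4. *Every interpolator, of any width, has $\|\theta\|^2\ge2\cos\chi-C\varepsilon$.*

For $b>0$, call a positive neuron *$b$-late* if $\bar z_j\cdot x_1\ge n^{-3/4}$ and
$$\bar z_j\cdot x_i+\big(\sinh b+(\cosh b-1)\,\bar z_j\cdot x_1\big)\,x_1\cdot x_i<0\quad\text{for all }i\ge2.\tag{2}$$
Such a neuron is active only on the outlier, and $b$ measures how far it can turn before that changes. Note that (2) forces $b\le C$.

**Assumption 2.** The dataset is hard and $\sum_j\|z_j\|^2\le n$. The sum of $\|z_j\|^2$ over the initially full positive neurons is at least $1/n$, and so is the sum over the $b$-late neurons. For a sufficiently large constant $K$,
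$$K\ln n\le\ln(1/\lambda)\le bn\Gamma/y_1-K\ln n.$$

## 4 First phase: how long a neuron can be late

While the network is small, its fastest neurons grow at rate $\Gamma$. The first phase therefore lasts about $\ln(1/\lambda)/\Gamma$, and we compare this with the time for which a neuron can remain partial. For a sufficiently large constant $C$, let
$$\nu:=\max_{i,j}|\bar z_j\cdot x_i|,\qquad\Lambda:=\min\{\kappa n+C\sqrt n,\ C\nu n\}.$$

**Lemma 3.** *Under Assumption 1, suppose $M\le(\cos\varphi)/n$ on $[0,T]$. Then the times in $[0,T]$ at which a given neuron is partial form an interval of length at most $\Lambda/\Gamma$.*

The worst case has one input at the edge of $\mathcal K$ and all the others near the opposite edge. Hard datasets can approximate this configuration.

## 5 Second phase: growth of the bundle

The next lemma serves both our bounds. Let $J$ be a non-empty set of positive neurons that are full at a time $T_1$, and let $\mu$ be their mass at that time. Define
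$$A:=\Big(\sum_{j\in J}a_j^2\Big)^{1/2},\qquad v:=\sum_{j\in J}a_jw_j,\qquad w:=v/A.$$
Let $\tilde\varphi:=(\varphi+\pi/4)/2$ and $T_2:=\inf\{t\ge T_1:A^2\ge\cos\tilde\varphi\}$.

**Lemma 4.** *There is a constant $c_0>0$ such that the following holds. Suppose that on $[T_1,T]$ the neurons outside $J$ contribute at most $S$ in absolute value to each output, and that $\mu,S\le c_0$.*

1. *As long as $J$ stays full,*
$$\sum_{j\in J}\Big\|w_j-\frac{a_j}Aw\Big\|^2=A^2-\|w\|^2\le\mu,\qquad\|w'-Ag\|\le\frac{\mu\|g\|}A .$$
2. *Up to time $\min\{T_2,T\}$, the set $J$ stays full and $A$ is non-decreasing. That time is at most $T_1+C\ln(1/\mu)$.*
3. *If $T_2\le T$ and*
$$\zeta:=\mu^{1/4}\Big(1+\int_{T_2}^T\|g\|\Big)+S\,(1+T-T_2)\le c_0,$$
*then $J$ is full and $1/3\le A\le2$ throughout $[T_2,T]$.*

The proof uses a conservation law and the almost monotone quantity $w\cdot v^*-A^3/3$. These replace the invariant region of Chistikov et al. and require no information about the spectrum of $H$.

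## 6 Third phase: a race on the plateau

On a hard dataset, the bundle first approaches $\hat v$ rather than $v^*$. What remains to be fitted is measured by $R:=\sum_i\xi_ir_i$.

**Lemma 5.** *Under Assumption 2, there are a network $\theta^\circ\in\Theta_{\hat v}$ and a time $T_3$ at which:*

1. *$\|\theta-\theta^\circ\|\le n\varepsilon$, $\ L\le n\varepsilon^2$ and $R\ge\frac12\varepsilon\sin\chi$;*
2. *every $b$-late neuron is active only on $x_1$, with $\bar w_j\cdot x_1\ge1/n$ and $\|w_j\|\ge\lambda\|z_j\|/2$.*

There are now two ways to remove $R$. The bundle can travel a constant distance along $e_3$, at a speed of roughly $\varepsilon^2$. Alternatively, partial neurons can grow, at an exponential rate of roughly $\varepsilon$. Even neurons that start exponentially small in $n$ win this race.

**Lemma 6.** *Under Assumption 2, there is a time $T_4\in[T_3,T_3+\varepsilon^{-3/2}]$ at which $\|\theta-\theta^\circ\|\le n^{-9}$ and $L\le C\varepsilon^2n^{-5}$.*

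The remaining loss is then too small to move the network appreciably.

## 7 Implicit bias on either side of the threshold

**Theorem 7 (rank).** *Under Assumption 1, suppose*
$$\lambda\le\lambda_0:=\frac{c\,e^{-\Lambda}}{nB^4\ln^2(e/\eta)}.$$
*Then the gradient flow converges to an interpolator within distance $\lambda/\lambda_0$ of $\Theta_{v^*}$. Moreover, for some $T_2\le C\ln(1/\lambda)$ and all $t\ge0$, the loss at time $T_2+t$ is at most $e^{-\eta t/5}$.*

**Theorem 8 (norm).** *Under Assumption 2, every gradient flow converges to an interpolator $\theta^\infty$ within distance $1/n$ of $\Theta_{\hat v}$. Consequently:*

1. *its distance from $\Theta_{v^*}$ is at least $\sin\chi-1/n$;*
2. *$|h_{\theta^\infty}(x)-\sigma(\hat v\cdot x)|\le C/n$ for all unit vectors $x$;*
3. *$\|\theta^\infty\|^2$ is within $C/n$ both of $2\cos\chi$ and of the minimum over all interpolators.*

The two theorems meet for the standard random initialisation.

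**Corollary 9.** *Let $z_j\sim\mathcal N(0,\frac1{dm}I)$ and $s_j\sim\mathcal U\{\pm1\}$, all independent.*

1. *For every dataset, with probability at least $1-3/n-(7/8)^m$, the first part of Assumption 1 holds with $B=mn$, and $\nu\le C\sqrt{\ln(mn)/d}$.*
2. *For every $\kappa'<\kappa$ there is a shape with the following property. For each of its hard datasets with $d=3$, with probability at least $1-Ce^{-cm}$, the conclusions of Theorem 8 hold for all $\lambda\in[e^{-\kappa'n},n^{-K}]$. Here $c,C$ may also depend on $\kappa'$.*
3. *For every hard dataset, with probability at least $1-Ce^{-cm}$, the conclusions of Theorem 8 hold for all $\lambda\in[e^{-cn/\sqrt d},n^{-K}]$.*

Hence the coefficient $\kappa$ in Theorem 7 cannot be lowered, even if $\lambda_0$ is also divided by an arbitrary polynomial in $m$, $n$ and $1/\eta$.

## 8 Conclusion

For correlated inputs, the preference for rank over norm may emerge only at scale $\tan(\pi/4-\varphi)^{n+o(n)}$. On hard datasets, a polynomially small initialisation still produces a nearly rank-one network. However, a small non-linear component lets it interpolate while its main direction is wrong.

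We have not optimised the polynomial exponents, and Theorem 8 does not cover $\lambda>n^{-K}$. Our construction uses a polynomially weak direction in the data, and we leave open whether a scale independent of $n$ suffices for approximate recovery when $\eta$ is constant. We also leave open whether late neurons can take the trained network a constant distance from every rank-one network.

## A Related work

**Sufficient scales.** Min et al. (2024) prove alignment for orthogonally separable classification at scales $e^{-O(n\ln n)}$. Boursier and Flammarion (2025a) give a width-independent threshold for general data and leave its dependence on $n$ and $d$ open. For a well-conditioned random design with many samples, they show that a scale of order $1/d$ suffices (2025b). We know of no earlier exponential lower bound for teacher recovery in the present setting.

**Rank and norm in linear models.** Woodworth et al. (2020) observed that diagonal linear networks approach their $\ell_1$ bias only at very small scales. Li, Luo and Lyu (2021) separated greedy rank minimisation from nuclear norm minimisation in matrix factorisation. Our mechanism differs in relying on ReLU activation patterns: on our datasets the linear interpolator is unique.

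**Techniques.** The hard datasets resemble the nearly dependent inputs with which Chistikov et al. separated rank from norm. The idea that small neurons ascend their correlation with the residual goes back to Maennel, Bousquet and Gelly (2018), and Town et al. (2026) apply it at successive saddles. The conservation law in Lemma 4 is that of linear networks (Arora, Cohen and Hazan, 2018; Du, Hu and Lee, 2018). For one neuron, our monotone quantity is a constant minus the Bregman divergence of the potential $\frac23\|v\|^{3/2}$, which appears in Azulay et al. (2021). The convergence arguments use inequalities in the style of Polyak (1963).

## B Proofs for the preliminaries and the assumptions

**Proof of Proposition 1.** Part 1 is Proposition 1 of Chistikov et al. together with Lemma 5.2 of Davis et al. (2020). Neither restricts the scale.

For part 2, we have $|a_j\sigma(w_j\cdot x_i)|\le\|w_j\|^2$. Also $\|\frac1n\sum_i\sigma_{ij}y_ix_i\|\le\Gamma$, because the inputs have positive inner products. The bound $\sqrt{2L}$ is Cauchy–Schwarz.

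For part 3, $g_j$ is a non-negative combination of inputs $x_i$ with $w_j\cdot x_i\ge0$. ∎

**Proof of Proposition 2.** Within a group, the $f_i$ have equal norms and sum to zero. Hence $\hat x_i=t_\ell(p_\ell+f_i/n)$ for some $t_\ell\in[\frac12,1]$, and
$$p_\ell=\frac1{t_\ell|I_\ell|}\sum_{i\in I_\ell}\hat x_i.\tag{3}$$

*Part 1.* Express $p(\omega)$ in the basis $p_1,p_2$ of the plane and use (3). This gives $\xi$ with $\xi_1=1$, $\|\xi\|_1\le C$ and $\sum_i\xi_i\hat x_i=0$, which implies the claim.

*Part 2.* Let $\delta:=\rho-\rho_1\xi$, so that $\delta_1=0$, and let $\bar\delta_\ell$ be the mean of $\delta$ on $I_\ell$. Then
$$\Big\|\sum_i\delta_i\hat x_i\Big\|^2\ge c\sum_\ell\Big(|I_\ell|^2\bar\delta_\ell^2+n^{-2}\sum_{i\in I_\ell}(\delta_i-\bar\delta_\ell)^2\Big)\ge\frac{c\|\delta\|^2}{n^2}.$$
The vector $\sum_i\rho_ix_i$ differs from the orthogonal sum $\varepsilon\rho_1e_3+\sum_i\delta_i\hat x_i$ by at most $C\varepsilon^2(|\rho_1|+\sqrt n\|\delta\|)$. Its norm is therefore at least $c(\varepsilon|\rho_1|+\|\delta\|/n)$, which gives both bounds. Since the matrix $[x_1,\dots,x_d]$ is square, $\eta\ge c\varepsilon^2/n$.

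*Part 3.* We have $\|x_i-\hat x_i\|\le2\varepsilon$ and $\hat He_3=0$. The cross terms $p_\ell f_i^\top$ cancel within each group, so $\hat H$ commutes with $\Pi$. Each group has weight at least $1/4$, so on the plane $\hat H\succeq\frac1{16}(p_1p_1^\top+p_2p_2^\top)$.

*Part 4.* The vector $e_1$ lies between $p(\omega)$ and $p_1$. By (3), $e_1=\sum_i\beta_i\hat x_i$ with $\beta_i\ge0$ and $\|\beta\|_1\le C$. Since the inputs have positive inner products, every $u$ satisfies
$$\textstyle\sum_i\beta_i\sigma(u\cdot x_i)\le\|u\|\,\|\sum_i\beta_ix_i\|\le(1+C\varepsilon)\|u\|.$$
For an interpolator it follows that
$$\cos\chi-C\varepsilon\le\textstyle\sum_i\beta_iy_i\le(1+C\varepsilon)\sum_j|a_j|\|w_j\|\le(1+C\varepsilon)\|\theta\|^2/2.\qquad∎$$

## C Proof for the first phase

**Proof of Lemma 3.** All residuals are at least $(1-1/n)\cos\varphi$. By Proposition 1(3), the times at which neuron $j$ is partial form an interval. Consider a compact subinterval, and reverse time on it if the neuron is negative. By (1), the direction $u:=\bar w_j$ satisfies
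$$u'=\textstyle\sum_ib_iPx_i,\qquad P:=I-uu^\top .$$
Here $b_i\ge0$, with $b_i=0$ if $u\cdot x_i<0$, and $b_i\ge b_0:=(1-1/n)(\cos\varphi)/n$ if $u\cdot x_i>0$.

Let $\psi:=\arcsin(u\cdot v^*)$, $\vartheta_i:=\angle(v^*,x_i)$ and $F(\vartheta):=\operatorname{artanh}\sin\vartheta$. The derivative of $F$ is $1/\cos\vartheta$. As the neuron is partial, $|\psi|\le\varphi$. The triangle inequality for angles gives $u\cdot x_i\le\sin(\psi+\vartheta_i)$, and
$$(\sin\psi)'=\textstyle\sum_ib_i\,Px_i\cdot v^*,\qquad Px_i\cdot v^*=\cos\vartheta_i-(u\cdot x_i)\sin\psi.$$

*Case $\psi\le0$.* If $u\cdot x_i\ge0$, then $Px_i\cdot v^*\ge\cos\varphi$, so $Px_i\in\mathcal K$. Hence $\psi$ increases, and these vectors $Px_i$ have positive inner products. For an input $x_k$ that is active at the start of the subinterval, we obtain
$$(u\cdot x_k)'\ge b_0\big(1-(u\cdot x_k)^2\big).$$
Since $u\cdot x_k\le\sin\varphi$, this case lasts at most $F(\varphi)/b_0$.

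*Case $\psi\ge0$.* Now
$$Px_i\cdot v^*\ge\cos\vartheta_i-\sin(\psi+\vartheta_i)\sin\psi=\cos\psi\cos(\psi+\vartheta_i).$$
Thus $\psi'\ge Nb_0\cos(\psi+\varphi)$, where $N\ge1$ is the number of active inputs.

Define $\vartheta\in[0,\varphi]$ by $\cos\vartheta=\frac1n\sum_iy_i$. Every input with $\vartheta_i<\psi$ is active, so $\cos\vartheta\le N/n+\cos\psi$. For $\psi>\vartheta$ this gives $N\ge n(\psi-\vartheta)^2/3$.

*Total time.* The two cases together last at most
$$\frac1{b_0}\Big(F(\varphi+\vartheta)+\frac1{\cos2\varphi}\int_0^\infty\frac{dx}{\max\{1,nx^2/3\}}\Big)\le\frac{nF(\varphi+\vartheta)}{\cos\varphi}+C\sqrt n.$$
We have $\Gamma\le\cos\vartheta$. The function $\cos\vartheta\,F(\varphi+\vartheta)$ increases on $[0,\varphi]$: since $F\le\sinh F=\tan\le1/\cos$, its derivative is at least $(\cos\vartheta-\sin\vartheta)/\cos(\varphi+\vartheta)>0$. Hence $\Gamma F(\varphi+\vartheta)\le\kappa\cos\varphi$, which proves the bound $(\kappa n+C\sqrt n)/\Gamma$.

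*The bound $C\nu n$.* We may assume $\nu^2\le\frac12\cos2\varphi$, since otherwise the first bound implies this one. We now use forward time from $0$.

A positive neuron that is partial at time $t$ has been partial, and inactive on some fixed $x_k$, throughout $[0,t]$. By (1), $(u\cdot x_k)'\ge g_j\cdot x_k\ge b_0\cos2\varphi$ there. Hence $t\le C\nu n$.

For a negative neuron,
$$(u\cdot x_k)'=-\textstyle\sum_ib_i\big(x_i\cdot x_k-(u\cdot x_i)(u\cdot x_k)\big).$$
So $\max_ku\cdot x_k$ starts at most $\nu$ and decreases at rate at least $\frac12b_0\cos2\varphi$ until the neuron is dead. This again takes time at most $C\nu n$. ∎

## D Proof for the second phase

**Proof of Lemma 4.** *Part 1.* While $J$ is full, $g_j=g$ for all $j\in J$. Differentiating shows that the matrix $D_{jk}:=a_ja_k-w_j\cdot w_k$, indexed by $J$, is constant. Write $a:=(a_j)_{j\in J}$. Since $D\preceq a(T_1)a(T_1)^\top$,
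$$A^4-\|v\|^2=a^\top Da\le\mu A^2.$$
The matrix
$$Q:=\sum_{j\in J}\Big(w_j-\frac{a_j}Aw\Big)\Big(w_j-\frac{a_j}Aw\Big)^{\!\top}=\sum_{j\in J}w_jw_j^\top-ww^\top$$
is therefore positive semidefinite with trace $A^2-\|w\|^2\le\mu$. From $v'=A^2g+\sum_{j\in J}(w_j\cdot g)w_j$ and $A'=w\cdot g$ we get $w'=Ag+Qg/A$. This proves part 1.

We also record a bound for individual neurons. As $D_{jk}\le2a_j(T_1)a_k(T_1)$,
$$a_jA\,(A-\bar w_j\cdot w)=(Da)_j\le2a_j(T_1)\sqrt\mu\,A.$$
Together with $\|w\|\le A$, this gives
$$\Big\|\bar w_j-\frac wA\Big\|^2\le\frac{4\sqrt\mu}A\,\frac{a_j(T_1)}{a_j}.\tag{4}$$

*Part 2.* Up to the stated time, $r_i\ge\cos\varphi-\cos\tilde\varphi-S\ge c$. By Proposition 1(3), the set $J$ stays full and each of its $a_j$ is non-decreasing. Moreover
$$(v\cdot x_1)'\ge A^2\,g\cdot x_1\ge cA^2\ge c\,(\mu+v\cdot x_1)/2.$$
Since $\mu\le\mu+v\cdot x_1\le2$, the time bound follows.

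*Part 3.* Let $E:=w\cdot v^*-A^3/3$. At time $T_2$, each $w_j-w_j(T_1)$ lies in $\mathcal K$, so $w_j\cdot v^*\ge a_j\cos\tilde\varphi-2a_j(T_1)$. Summing with weights $a_j/A$ gives
$$E(T_2)\ge\tfrac23\cos^{3/2}\tilde\varphi-2\sqrt\mu.$$

Consider the maximal initial segment of $[T_2,T]$ on which $J$ is full, $1/3\le A\le2$, and $a_j\ge a_j(T_1)/6$ for all $j\in J$. On it, $y_i-v\cdot x_i$ differs from $r_i$ by at most $S$, so $g\cdot(v^*-v)\ge-S^2/4$. Therefore
$$E'=A\,g\cdot(v^*-v)+v^*\cdot Qg/A\ge-S-3\mu\|g\|.$$
For small $c_0$ it follows that $E\ge\frac23\cos^{3/2}\tilde\varphi-3\zeta>0.39$. Each of the three conditions now holds with room to spare.

- From $E\le A-A^3/3$ we get $0.39<A<\sqrt3$.
- Maximising over $A$ with $w\cdot v^*/A$ fixed gives $E\le\frac23(w\cdot v^*/A)^{3/2}$. Hence $w\cdot v^*/A\ge\cos\tilde\varphi-C\zeta$. By (4), $\|\bar w_j-w/A\|\le9\mu^{1/4}$. So $\angle(w_j,v^*)\le\pi/4$ for small $c_0$, and $\angle(w_j,x_i)\le\pi/4+\varphi<\pi/2$.
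- Since $(\ln(a_j/A))'=(\bar w_j-w/A)\cdot g$, we have $a_j\ge0.39\,e^{-9\zeta}a_j(T_2)\ge a_j(T_1)/3$.

By continuity, the segment is all of $[T_2,T]$. ∎

## E Proofs for the third phase

Assumption 2 gives $\ln(1/\lambda)\le Cn$ and $M(0)<\varepsilon^2$. Since the loss is non-increasing, $L\le1$ and $\|g\|,\|g_j\|\le2$ at all times.

**Proof of Lemma 5.** Let $T_1$ be the first time at which $M=\varepsilon^2$, and let $T_3:=T_1+C_1\ln n$. We choose the constant $C_1$ below, then $K$, and then the lower bound on $n$. The other constants in this proof do not depend on $C_1$ or $K$.

*Duration of the first phase.* The residuals are positive up to $T_1$. An initially full positive neuron therefore stays full, and
$$(a_j+w_j\cdot\bar\gamma)'\ge(\Gamma-2\varepsilon^2)(a_j+w_j\cdot\bar\gamma).$$
Hence $M\ge\lambda^2e^{2(\Gamma-2\varepsilon^2)t}/(4n)$ for $t\le T_1$. It follows that $(\Gamma-2\varepsilon^2)T_1\le\ln(1/\lambda)$, so
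$$\Gamma T_1\le\ln(1/\lambda)+1.\tag{5}$$

*Neurons outside the bundle.* Let $J$ be the set of positive neurons that are full at $T_1$. Any other positive neuron has $\angle(w_j,v^*)\ge\pi/2-\varphi$ throughout $[0,T_1]$. Since $g_j\in\mathcal K$, its growth rate satisfies $\bar w_j\cdot g_j\le(\Gamma+\varepsilon^2)\sin2\varphi$. Negative neurons do not grow on that interval.

After $T_1$, all growth rates are at most $2$. By (5), the mass outside $J$ on $[T_1,T_3]$ is therefore at most
$$Cn^{1+4C_1}\lambda^{2(1-\sin2\varphi)}\le\varepsilon^2/2$$
for large $K$. In particular $\mu\in[\varepsilon^2/2,\varepsilon^2]$.

Apply Lemma 4 with $S=\varepsilon^2$ and $T=T_3$. For large $C_1$ it gives $T_2\le T_1+C\ln n\le T_3$, and we have $\zeta\le C\sqrt\varepsilon\,C_1\ln n\le c_0$. Thus $J$ is full and $\sqrt\mu\le A\le2$ on $[T_1,T_3]$, and $A\ge1/3$ on $[T_2,T_3]$.

*Arrival at the plateau.* On $[T_1,T_3]$, Proposition 2(3) gives
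$$g=\hat H(\hat v-v)+O(\varepsilon),\qquad r_i=(\hat v-v)\cdot x_i+O(\varepsilon).$$
By Lemma 4(1), the component $w^\perp:=(I-\Pi)w$ satisfies
$$(w^\perp)'=-A^2\hat Hw^\perp+O(\varepsilon).$$
Since $\hat H\succeq0$ and $\|w(T_1)\|\le\varepsilon$, we get $\|w^\perp\|\le\varepsilon\ln^2n$. Also $\|g\|\ge c\|\Pi(\hat v-v)\|-C\varepsilon$. Consequently
$$\sqrt L+\|\hat v-v\|\le C(\|g\|+\varepsilon\ln^2n).\tag{6}$$
On $[T_2,T_3]$ it follows that
$$L'\le-\|g\|^2/9\le-cL+C\varepsilon^2\ln^4n.$$
Choose $C_1$ large enough that this yields $L(T_3)\le C\varepsilon^2\ln^4n$.

At $T_3$, inequality (6) and $\|g\|\le\sqrt{2L}$ give $\|\hat v-v\|\le C\varepsilon\ln^2n$. Lemma 4(1) then gives $|A^2-\cos\chi|\le C\varepsilon\ln^2n$. Define $\theta^\circ\in\Theta_{\hat v}$ by
$$a_j^\circ:=(a_j/A)\sqrt{\cos\chi},\qquad w_j^\circ:=a_j^\circ e_1\qquad(j\in J),$$
with all other neurons zero. By Lemma 4(1), $\|\theta-\theta^\circ\|\le C\varepsilon\ln^2n$. Finally,
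$$R=(v^*-v)\cdot\textstyle\sum_i\xi_ix_i+O(\varepsilon^2)=\varepsilon\sin\chi+O(\varepsilon^2\ln^2n).$$
This proves part 1.

*Late neurons.* Let $j$ be $b$-late. Put $u_0:=\bar z_j\cdot x_1$ and $\beta(t):=\frac1n\int_0^tr_1$. As long as $w_j\cdot x_1>0$ and $w_j\cdot x_i<0$ for all $i\ge2$, its equations have the solution
$$\frac{a_j}{a_j(0)}=\cosh\beta+u_0\sinh\beta,\qquad\frac{w_j}{a_j(0)}=\bar z_j+\big(\sinh\beta+(\cosh\beta-1)u_0\big)x_1.$$
We have $0<r_1\le y_1+\varepsilon^2$ before $T_1$, and $|r_1|\le6$ on $[T_1,T_3]$. By (5) and Assumption 2, for large $K$ and all $t\le T_3$,
$$-\frac{6C_1\ln n}n\le\beta\le\frac{y_1\ln(1/\lambda)}{n\Gamma}+\frac{C+6C_1\ln n}n\le b.$$

The coefficient of $x_1$ in $w_j$ increases with $\beta$, so (2) keeps $w_j\cdot x_i$ strictly negative for $i\ge2$. Moreover $a_j\ge a_j(0)/2$ and
$$\bar w_j\cdot x_1=\frac{u_0+\tanh\beta}{1+u_0\tanh\beta}\ge\frac{n^{-3/4}}2 .$$
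The activation pattern therefore persists until $T_3$, and part 2 follows. ∎

**Proof of Lemma 6.** Merge the copies of each input, averaging their coefficients $\sigma_{ij}$, and put $\rho_i:=n_ir_i/n$. Then
$$g=\textstyle\sum_i\rho_ix_i,\qquad g_j=\sum_i\sigma_{ij}\rho_ix_i,\qquad L\le n\|\rho\|^2/2.$$
Define
$$\Phi(u):=\textstyle\sum_i\xi_i\sigma(u\cdot x_i),\qquad k_j:=\sum_i\xi_i\sigma_{ij}x_i.$$
We have $\Phi(w_j)=k_j\cdot w_j$ and $\|k_j\|\le C$. For full neurons, $\|k_j\|\le C\varepsilon$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\Phi(w_j)'=k_j\cdot w_j'$ and $\Phi(\bar w_j)'=k_j\cdot\bar w_j'$, whichever subgradients the flow selects.

*Estimates near $\theta^\circ$.* All inputs satisfy $e_1\cdot x_i\ge1/2$. If neuron $j$ is not full, then $\|w_j-w_j^\circ\|\ge\|w_j^\circ\|/2$, and so $\|w_j\|\le3\|w_j-w_j^\circ\|$. Such neurons have total mass at most $9\|\theta-\theta^\circ\|^2$.

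If $\|\theta-\theta^\circ\|\le1/n$, then $M\le2$ and the full neurons have mass at least $1/4$. Applying Cauchy–Schwarz to $R'=-\sum_jk_j\cdot(a_j'w_j+a_jw_j')$, we obtain in this ball
$$\|g\|\le2\|\theta'\|,\qquad|R'|\le C(\varepsilon+\|\theta-\theta^\circ\|)\,\|\theta'\|.\tag{7}$$

Let $I:=[T_3,T_3+\varepsilon^{-3/2}]$. Since $\int_I\|\theta'\|^2\le L(T_3)\le n\varepsilon^2$, Cauchy–Schwarz gives $\int_I\|\theta'\|\le\sqrt n\,\varepsilon^{1/4}=n^{-9.5}$. Throughout $I$ we therefore have
$$\|\theta-\theta^\circ\|\le2n^{-9.5},\qquad|R'|\le n^{-9}\|\theta'\|,\qquad\int_I\|g\|\le n^{-9}.\tag{8}$$

*The residual is almost a multiple of $\xi$.* Let $\Xi:=\sum_i\xi_i^2n/n_i\in[n,Cn]$, and put $q:=R/\Xi$ and $\delta:=\rho-\rho_1\xi$. Then $R=\rho_1\Xi+\sum_i\xi_i\delta_in/n_i$, so $|q-\rho_1|\le C\|\delta\|$. Proposition 2(2) gives $\|\delta\|\le Cn\|g\|$, and hence
$$\|\rho-q\xi\|_1\le n^2\|g\|,\qquad\|g_j-qk_j\|\le n^2\|g\|.\tag{9}$$

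*Late neurons force $R$ down.* Let $\tau:=\varepsilon/n^2$, and suppose for a contradiction that $R>\tau$ throughout $I$. Then $q\ge c\varepsilon/n^3$. For a $b$-late neuron, with $P:=I-\bar w_j\bar w_j^\top$, equations (1) and (9) give
$$\Phi(\bar w_j)'\ge q\|Pk_j\|^2-Cn^2\|g\|\ge-Cn^2\|g\|.$$
At $T_3$ we have $\Phi(\bar w_j)=\bar w_j\cdot x_1\ge1/n$. By (8), $\Phi(\bar w_j)\ge1/(2n)$ on all of $I$. It follows that
$$(\ln\|w_j\|)'\ge q\,\Phi(\bar w_j)-n^2\|g\|\ge c\varepsilon n^{-4}-n^2\|g\|.$$
So $\ln\|w_j\|$ increases over $I$ by at least $cn^{16}-1$. The late neurons have mass at least $\lambda^2/(4n)\ge e^{-Cn}$ at $T_3$, which contradicts $M\le2$.

*A time of small loss.* Since $R(T_3)>2\tau$, there is a subinterval of $I$ on which $R$ passes from $2\tau$ to $\tau$ and stays between those values. On it, $\int\|\theta'\|\ge n^9\tau=n^7\varepsilon$ by (8), whereas $\int\|\theta'\|^2\le n\varepsilon^2$. Hence $\|\theta'\|\le\varepsilon n^{-6}$ on a subset of positive measure.

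By (7), some time $T_4$ in that subset has $\|g\|\le2\varepsilon n^{-6}$. At that time $0<q\le2\tau/n$, so (9) gives $\|\rho\|\le C\varepsilon n^{-3}$. Thus $L\le C\varepsilon^2n^{-5}$. ∎

## F Proofs for the implicit bias

**Proof of Theorem 7.** Let
$$T_1:=\frac{\Lambda+3\ln(2B)+1}\Gamma,\qquad\bar\mu:=2B\lambda^2e^{2\Gamma T_1}\le10^3B^7e^{2\Lambda}\lambda^2.$$
Take the constant in $\lambda_0$ small enough that
$$\bar\mu\le\min\Big\{\frac{\cos\varphi}n,\frac\Gamma{4B}\Big\},\qquad5\sqrt{\bar\mu}\le\frac\lambda{\lambda_0},$$
and that $\bar\mu^{1/4}\ln(e/\eta)$ is below the constant required later.

*First phase.* Proposition 1 gives $M'\le2M(\Gamma+M)$, so $M/(\Gamma+M)\le e^{2\Gamma t}M(0)/\Gamma$. Hence $M\le\bar\mu$ on $[0,T_1]$.

While a negative neuron is full, its angle $\vartheta$ with $\gamma$ is less than $\pi/2$. By (1), $\vartheta'\ge\Gamma\sin\vartheta-M$, which is at least $\Gamma\vartheta/3$ when $\vartheta\ge1/B$. The neuron therefore ceases to be full by time $3\ln(2B)/\Gamma$.

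By Lemma 3 and Proposition 1(3), at $T_1$ every neuron in $J_+$ is full and every other neuron is dead. The dead ones are constant from then on.

*Second phase.* Apply Lemma 4 with $J=J_+$, $S=0$ and $\lambda^2/B\le\mu\le\bar\mu$. It gives $T_2\le C\ln(1/\lambda)$. The residuals at $T_2$ lie in $(0,1]$, so $L(T_2)\le1/2$.

Consider any $T\ge T_2$ for which $\zeta\le c_0$. On $[T_2,T]$ we have $g=H(v^*-v)$, $\ 2L=g\cdot(v^*-v)$ and $\|v^*-v\|\le5$. Hence
$$-L'\ge\|g\|^2/9,\qquad\|g\|\ge\max\{2L/5,\sqrt{2\eta L}\},$$
and so
$$\int_{T_2}^T\|g\|\le9\int_0^{1/2}\frac{d\ell}{\max\{2\ell/5,\sqrt{2\eta\ell}\}}\le C\ln(e/\eta).$$
Thus $\zeta\le C\bar\mu^{1/4}\ln(e/\eta)\le c_0/2$. By continuity, $\zeta\le c_0$ for every $T$. It follows that $L'\le-2\eta L/9$ after $T_2$, and that $\|\theta'\|\le\sqrt2A\|g\|$ is integrable. The flow therefore converges to an interpolator.

*The limit.* In the limit $v=v^*$, so Lemma 4(1) gives $0\le A^2-A^{-2}\le\mu$ and hence $1\le A\le1+\mu$. Consider the member of $\Theta_{v^*}$ whose output weights are $a_j/A$ on $J$ and zero elsewhere. By Lemma 4(1), its distance from the limit is at most
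$$\mu+(\sqrt\mu+\mu)+\sqrt{2\bar\mu}\le5\sqrt{\bar\mu}.\qquad∎$$

**Proof of Theorem 8.** In the ball of radius $1/n$ around $\theta^\circ$, inequality (7) and Proposition 2(2) give
$$\|\theta'\|\ge c\varepsilon\|\rho\|\ge c\varepsilon\sqrt{L/n}.$$
Since $L'=-\|\theta'\|^2$, the loss decays exponentially there, and
$$\|\theta'\|\le-C\,(\sqrt n/\varepsilon)\,(\sqrt L)'.$$
By Lemma 6, the path from $T_4$ until it first leaves the ball has length at most $Cn^{-2}$. It starts within $n^{-9}$ of the centre, so it never leaves. Hence the flow converges inside the ball to an interpolator.

The third coordinates of the hidden neurons form a vector of length $0$ in $\Theta_{\hat v}$ and of length $\sin\chi$ in $\Theta_{v^*}$. This proves part 1. For unit $x$, the map $\theta\mapsto h_\theta(x)$ is $C$-Lipschitz on the ball, which proves part 2. Part 3 follows from $\|\theta^\circ\|^2=2\cos\chi$ and Proposition 2(4). ∎

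**Proof of Corollary 9.** The sign, direction and length of each neuron are independent, and $\|z_j\|^2\ge1/(2m)$ with probability at least $1/2$.

*Part 1.* Each neuron belongs to $J_+$ and has $\|z_j\|^2\ge1/(2m)$ with probability at least $1/8$. Each of the remaining three conditions fails with probability at most $1/n$. For the total mass, use Markov's inequality. For the angles and for $\nu$, use union bounds with
$$\Pr[\angle(z_j,\gamma)<t]\le t,\qquad\Pr[|\bar z_j\cdot x_i|>t]\le2e^{-dt^2/2}.$$

*Reduction for parts 2 and 3.* Suppose that a uniform direction is full with probability at least $c$, and satisfies the $b$-late conditions with probability at least $c$. By Chernoff bounds, with probability $1-Ce^{-cm}$ there are at least $cm$ positive neurons of each kind with $\|z_j\|^2\ge1/(2m)$, and also $\sum_j\|z_j\|^2\le2$. The mass conditions of Assumption 2 then hold.

The event $\|\Pi\bar z_j\|\ge d^{-1/2}$ has probability $(1-1/d)^{(d-2)/2}\ge1/2$. Independently of it, the direction $p(\vartheta)$ of $\Pi\bar z_j$ is uniform. Every input is within $C/n$ of one of $p(\omega),p_1,p_2$, and $d\le n$. On that event, the neuron is therefore full whenever $|\vartheta|\le\pi/4$. It remains to find late directions.

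*Part 3.* On the same event, suppose that $\vartheta$ lies in the middle third of $(\pi/2-\alpha,\pi/2+\omega)$. Then $\bar z_j\cdot x_1\ge c/\sqrt d$, and $\bar z_j\cdot x_i\le-c/\sqrt d$ for $i\ge2$. The bracket in (2) is at most $e^b-1$, so the direction is $b$-late for some $b\ge c/\sqrt d$. Since $\Gamma/y_1\ge1/2$ and $n/\sqrt d\ge\sqrt n$, Assumption 2 covers the stated range of $\lambda$.

*Part 2.* Fix $b<F(\omega+\alpha)$, that is, $\sinh b<\tan(\omega+\alpha)$. The direction $p(\omega+\pi/2)$ is orthogonal to $p(\omega)$. For this direction, as $n\to\infty$, the left side of (2) tends to
$$-\sin\vartheta+\sinh b\,\cos\vartheta<0,\qquad\vartheta\in\{\omega+\alpha,\ 2\omega\}.$$
Tilting it slightly towards $p(\omega)$ gives a cap of $b$-late directions in $\mathbb R^3$ whose radius does not depend on $n$.

Moreover, $\Gamma/y_1\ge(\gamma\cdot p_1)/y_1\ge\cos(\omega-\alpha)-C/n$. For large $n$ and suitable $b$, Assumption 2 therefore covers $[e^{-\kappa'n},n^{-K}]$ whenever
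$$\kappa'<F(\omega+\alpha)\cos(\omega-\alpha).$$
Along shapes with $\chi\to0$ and $\alpha,\omega\to\varphi$, the right side tends to $F(2\varphi)=\kappa$. ∎
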